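# Function-Counting Bounds for Templated Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A templated perturbation model draws $d$ tied weights and returns the MAP labeling of an example with $n$ parts. We ask how many different labelings it can return. For independent Gaussian features, and any set of feasible labelings, we prove that the expected number is at most Cover's count for a perceptron that labels the parts separately. This bound is attained for every $n$ and $d$. We also prove a bound that is free of $n$: every such predictor stores at most two nats per weight. Both results extend to weakly dependent features.

## 1 Introduction

A perturbation-based model generates a labeling by solving an optimization problem with random parameters [20, 23]. Ordinarily each clique receives its own noise. To obtain generalization from one large example, London et al. [15] tie the parameters, so that a single random vector in $\mathbb R^d$ drives the whole prediction. They caution that tying may alter the statistical behavior of the sampler. We study the most basic question about their model: *on a given example, how many labelings can it produce?* This number limits both the distributions that the sampler can represent and the extent to which a learner can overfit.

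Without structure, the predictor is a perceptron. For $n$ feature vectors in general position, it produces exactly

$$C(n,d)\triangleq 2\sum_{k=0}^{d-1}\binom{n-1}{k}$$

labelings [7, 8, 24]. Joint inference can produce far more: parametric minimum cuts already have exponentially many breakpoints [5].

Several polynomial bounds are known when $d$ is constant. Those for graphical models [10, 19] rely on integer-valued features. For random real features, the problem is to count the vertices of a random projection of a $0/1$ polytope. The expected count is $\mathrm O(n)$ when $d=2$ [3, 18], and there are polynomial bounds in higher dimensions [13]. Counting Pareto optima gives $\mathrm O_d(n^{2d-2})$ for coefficients with bounded unimodal densities [4, 17]. None of these results identifies the worst structure, or gives the correct order when $d$ grows with $n$.

We show that for Gaussian features the exact maximum, over all structures, is $C(n,d)$. In geometric terms, *the cube maximizes the expected number of vertices of a random projection among all $0/1$ polytopes*. We then bound the entropy that $d$ weights can store, independently of the size of the example. To our knowledge, both inequalities are new.

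The reduction from vertex counts to angle sums is classical [1, 21], and closely related sums for lattice polytopes were studied by Dospolova [9]. Our contribution is a packing argument that bounds these sums sharply. The entropy bound uses the statistical dimension [2], together with the idea of integrating decoding error over the noise level [11, 16]. It is a converse to the upper bounds on Gaussian width of Chandrasekaran et al. [6].

## 2 Preliminaries

Let $\mathcal S\subseteq\{0,1\}^n$ be a nonempty set of feasible labelings, such as the cuts, matchings or spanning trees of a graph. Part $i$ has a feature vector $X_i\in\mathbb R^d$, and $\mathbf X$ is the $n\times d$ matrix with these rows. Given tied weights $w\in\mathbb R^d$, MAP inference solves

$$\operatorname*{arg\,max}_{y\in\mathcal S}\ \sum_{i=1}^n y_i\langle w,X_i\rangle. \tag{1}$$

Norms are Euclidean, $\mathrm{dist}_{\mathrm H}$ is the Hamming distance, and the entropy $H$ is measured in nats.

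### 2.1 Attainable Labelings

**Definition 1.** A labeling is *attainable* if it is the unique solution of Equation 1 for some $w$. Let $N(\mathcal S,\mathbf X)$ denote the number of attainable labelings.

**Definition 2.** The features are *$\kappa$-Gaussian* if the columns of $\mathbf X$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$.

The parameter $\kappa$ measures dependence between parts, and $\kappa=1$ means independence. An invertible linear map of $\mathbb R^d$ can be absorbed into $w$, so the $d$ coordinates of each feature vector may also share any nonsingular covariance.

### 2.2 Geometric Tools

Let $\mathcal C\subseteq\mathbb R^q$ be a polyhedral cone that is not a subspace. Let $\Pi_{\mathcal C}$ be the projection onto it, and let $g$ be a standard Gaussian vector. Write $V$ for the dimension of the face whose relative interior contains $\Pi_{\mathcal C}g$. The *conic intrinsic volumes* and the *statistical dimension* are

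$$v_k(\mathcal C)\triangleq\mathbb P\{V=k\},\qquad \operatorname{sd}(\mathcal C)\triangleq\mathbb E[V].$$

We use the following standard facts; see [21, Section 6.5] and [2].

1. The even-indexed $v_k$ sum to $1/2$, as do the odd-indexed ones.
2. A uniformly random subspace of codimension $d$ meets $\mathcal C\setminus\{0\}$ with probability $2(v_{d+1}+v_{d+3}+\cdots)$.
3. Given $V$, the variable $\|\Pi_{\mathcal C}g\|^2=\max_{z\in\mathcal C}\big(2\langle g,z\rangle-\|z\|^2\big)$ is chi-squared with $V$ degrees of freedom. In particular, its mean is $\operatorname{sd}(\mathcal C)$.

For a face $F$ of a polytope $P$, let $E_F$ be the linear subspace parallel to $F$, and let $\mathcal N_F\subseteq E_F^\perp$ be its normal cone. The *internal angle* $\alpha(u,F)$ at a vertex $u$ of $F$ is the standard Gaussian measure of $\operatorname{cone}(F-u)$ in $E_F$. The *external angle* $\gamma(F)$ is that of $\mathcal N_F$ in $E_F^\perp$. Counting $P$ as a face of itself,

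$$v_k(\operatorname{cone}(P-u))=\sum_{F\ni u,\ \dim F=k}\alpha(u,F)\,\gamma(F). \tag{2}$$

## 3 Function-Counting Bounds

Our main result extends Cover's theorem to arbitrary structures. The proofs for this section appear in the appendices.

**Theorem 1.** *For all $n,d\ge1$, every $\mathcal S\subseteq\{0,1\}^n$, and $\kappa$-Gaussian features,*

$$\mathbb E\,N(\mathcal S,\mathbf X)\le\kappa^{d-1}\,C(n,d). \tag{3}$$

*If $\kappa=1$ and $d\ge2$, then equality holds if and only if $\mathcal S=\{0,1\}^n$.*

Note that the count is not monotone in $\mathcal S$ for a fixed $\mathbf X$. Forbidding some labelings exposes others, and can expose superpolynomially many. Theorem 1 says that, with independent features, the losses always outweigh the gains on average. For $d=2$, it sharpens the known $\mathrm O(n)$ bound to exactly $2n$.

For the perceptron, general position is all that Cover's formula requires. With structure, even independent symmetric features with densities are not enough.

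**Proposition 1.** *There is a $c>0$ such that, for infinitely many $n$, some $\mathcal S\subseteq\{0,1\}^n$ and some independent, symmetric, absolutely continuous $X_1,\dots,X_n\in\mathbb R^2$ satisfy $\mathbb E\,N(\mathcal S,\mathbf X)\ge 2^{c\sqrt{n/\ln n}}$.*

Equation 3 grows with $n$, which leaves open whether a large, highly constrained structure could store much more per weight than a perceptron. To examine this, append independent $\mathcal N(0,\Sigma)$ columns to $\mathbf X$ one at a time. Let $D_y\ge1$ be the number of columns at which $y$ first becomes attainable.

**Theorem 2.** *For every $\mathcal S\subseteq\{0,1\}^n$, $\kappa$-Gaussian features, and any random labeling $Y\in\mathcal S$ independent of the features,*

$$H(Y)\le\kappa\,\big(2\,\mathbb E[D_Y]-1\big). \tag{4}$$

*Moreover, with $d$ weights, the number of labelings that are attainable with probability at least $1/2$ is at most*

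$$\exp\!\Big(2\kappa\big(d+1+\sqrt{2d+1}\,\big)\Big). \tag{5}$$

Neither bound involves $n$. For comparison, take the perceptron with $\kappa=1$ and uniform $Y$. Equation 4 is then an equality if entropy is measured in *bits*, and for $n=2d$ each of the $4^d$ labelings is attainable with probability $1/2$. The largest capacity of any structure therefore lies between $2$ and $2/\ln2\approx2.89$ bits per weight. We conjecture that it is $2$, but have not proved this.

## 4 Application to Templated Perturbation Models

Consider the templated pairwise MRF of [15], with binary labels, on any graph with $n$ nodes and edge set $\mathcal E$. Its score is

$$\sum_{i=1}^n y_i\langle w_s,X_i\rangle+\sum_{(i,j)\in\mathcal E}\langle w_p,f(y_i,y_j)\rangle. \tag{6}$$

Assume that the features are $\kappa$-Gaussian, with $d\le n$. Partition the labelings by $\sum_iy_i$ and by the counts of the four edge patterns. There are at most $K\triangleq(n+1)(|\mathcal E|+1)^3$ classes. The pairwise term is constant on each class, as is the effect of adding a bias or a common feature mean. A unique maximizer of Equation 6 is therefore attainable within its class.

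Let $N'$ count these maximizers over all $(w_s,w_p)$. Applying Theorem 1 to each class, and using $C(n,d)\le\sum_{k\le d}\binom nk\le(en/d)^d$, we get

$$\mathbb E[N']\le K\,(e\kappa n/d)^d. \tag{7}$$

Call a posterior $\hat{\mathbb H}$ over $(w_s,w_p)$ *tie-free* if the maximizer is unique for $\hat{\mathbb H}$-almost all weights. Almost surely, this includes every posterior with a density and almost every point mass.

Let $\mathbf Z=(\mathbf X,\mathbf Y)$ be one labeled example, and let $\ell$ be a loss with $|\ell(y,\hat y)-\ell(y',\hat y)|\le M$. Write $L(\hat{\mathbb H},\mathbf Z)$ for the average per-node loss of the Gibbs classifier. Write $\overline L(\hat{\mathbb H}\mid\mathbf X)$ for its expected loss on fresh labels drawn given the same inputs.

**Corollary 1.** *Suppose that, for every input, the conditional law of $\mathbf Y$ has a dependency matrix, in the sense of [15], with $\|\mathbf\Theta_n^\pi\|_\infty\le\tau$. Then, with probability at least $1-\delta$ over $\mathbf Z$, all tie-free posteriors satisfy*

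$$\overline L(\hat{\mathbb H}\mid\mathbf X)\le L(\hat{\mathbb H},\mathbf Z)+M\tau\sqrt{\frac{d\ln(e\kappa n/d)+\ln K+2\ln(2/\delta)}{2n}}.$$

*Proof.* Condition on $\mathbf X$. The average loss of a fixed prediction is $(M/n)$-Lipschitz in $\mathbf Y$. By [15, Theorem 2], it falls more than $r$ below its mean with probability at most $\exp(-2nr^2/(M\tau)^2)$. Take a union bound over the $N'$ predictions, with total failure probability $\delta/2$. By Markov's inequality, $N'\le2\,\mathbb E[N']/\delta$ except with probability $\delta/2$. Apply Equation 7 and average over $\hat{\mathbb H}$. ∎

Corollary 1 covers exact MAP inference with unbounded weights and unbounded degree. It needs neither collective stability nor a margin, and has no KL term. Unlike the bounds of [14, 15], it does not control the risk on new inputs.

Equation 7 also describes what tying does to the sampler. Its output law has at most $N'$ atoms, so $N'/\epsilon^2$ draws estimate the *entire* law to expected total variation $\epsilon$. For fixed $d$, this is polynomial in $n$.

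The cost is in expressiveness. The output law is at distance at least $1-N'\max_yp(y\mid\mathbf X)$ from any target $p(\cdot\mid\mathbf X)$. Suppose that the target's largest probability is $e^{-\Omega(n)}$, that $\kappa=\mathrm O(1)$ and that $d=o(n)$. Then this distance tends to one in probability, however the tie-free posterior is chosen.

Finally, the entropy of an untied sampler determines, within a factor of two, how many tied weights are needed to reach its outputs.

**Corollary 2.** *Let $\kappa=1$ and $|\mathcal S|\ge2$. Let $Y=\arg\max_{y\in\mathcal S}\langle g,y\rangle$, where $g$ is standard Gaussian and independent of the features. Then*

$$\tfrac12H(Y)\le\mathbb E[D_Y]-\tfrac12\le2H(Y).$$

*Proof.* The first inequality is Equation 4. For the second, let $\mathcal N_y$ be the normal cone of $\operatorname{conv}\mathcal S$ at $y$. By Equation 11 below and Moreau's decomposition, $\mathbb E[D_y]-\frac12=\mathbb E\operatorname{dist}(g,\mathcal N_y)^2$. Talagrand's inequality [22] bounds the squared 2-Wasserstein distance from the standard Gaussian by twice the KL divergence. Applied to the Gaussian conditioned on $\mathcal N_y$, it gives $\mathbb E\operatorname{dist}(g,\mathcal N_y)^2\le-2\ln\mathbb P\{Y=y\}$. Now average over $Y$. ∎

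Multi-label problems fit Equation 1 when every node–label pair has its own feature vector. Our analysis does not cover the parameterization with one feature vector per node and one weight vector per label.

## References

[1] F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete & Computational Geometry*, 7, 1992.

[2] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.

[3] A. Black and F. Criado. Random shadows of fixed polytopes. arXiv:2406.06936, 2024.

[4] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), 2015.

[5] P. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

[6] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

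[7] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14(3), 1965.

[8] D. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete & Computational Geometry*, 43, 2010.

[9] M. Dospolova. Discrete intrinsic volumes. arXiv:2107.06549, 2021.

[10] S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 17, 2007.

[11] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

[12] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *Computational Complexity Conference*, 2021.

[13] J. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *Foundations of Computer Science*, 2007.

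[14] B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *Journal of Machine Learning Research*, 17, 2016.

[15] B. London, B. Huang, B. Taskar, and L. Getoor. PAC-Bayes generalization bounds for randomized structured prediction. In *NIPS Workshop on Perturbations, Optimization, and Statistics*, 2013.

[16] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Transactions on Information Theory*, 55(11), 2009.

[17] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41(5), 2012.

[18] E. Nikolova, J. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *European Symposium on Algorithms*, 2006.

[19] L. Pachter and B. Sturmfels. Tropical geometry of statistical models. *Proceedings of the National Academy of Sciences*, 101(46), 2004.

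[20] G. Papandreou and A. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *International Conference on Computer Vision*, 2011.

[21] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[23] D. Tarlow, R. Adams, and R. Zemel. Randomized optimum models for structured prediction. In *Artificial Intelligence and Statistics*, 2012.

[24] J. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

## A Proof of Theorem 1

The main step is a packing lemma. For $I\subseteq[q]$, let $\pi_I$ denote the coordinate projection onto $\mathbb R^I$, and write $x_I=\pi_Ix$. For a face $F$ of dimension $|I|$, let $c_I(F)\in[0,1]$ be the factor by which $\pi_I$ scales volume on $E_F$.

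**Lemma 1.** *Let $P\subseteq\mathbb R^q$ be a polytope, and let $I\subseteq[q]$ have size $k$, with $1\le k<q$. Suppose that every vertex $u$ of $P$ has $u_I\in\{0,1\}^I$. Then*

$$\sum_{\dim F=k}\ \sum_{u\text{ vertex of }F}c_I(F)^2\,\alpha(u,F)\,\gamma(F)\le1.$$

*If equality holds, then every $k$-face with $c_I(F)>0$ is parallel to $\mathbb R^I$.*

*Proof.* Let $J=[q]\setminus I$, and consider only faces with $c_I(F)>0$. Complementary minors of an orthogonal matrix have equal absolute values. Hence the two maps

$$\pi_I:E_F\to\mathbb R^I\qquad\text{and}\qquad\pi_J:E_F^\perp\to\mathbb R^J$$

are isomorphisms, and both scale volume by $c_I(F)$. Define

$$R(u,F)\triangleq\pi_I\big(\operatorname{cone}(F-u)\big)\times\pi_J(\mathcal N_F)\subseteq\mathbb R^q.$$

We change variables from $(z,\theta)\in\operatorname{cone}(F-u)\times\mathcal N_F$ to $(z_I,\theta_J)$. Since $\|z\|\ge\|z_I\|$ and $\|\theta\|\ge\|\theta_J\|$,

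$$c_I(F)^2\alpha(u,F)\gamma(F)=\int_{R(u,F)}\frac{e^{-(\|z\|^2+\|\theta\|^2)/2}}{(2\pi)^{q/2}}\,dz_I\,d\theta_J\le\mathbb P\{g\in R(u,F)\}.$$

The inequality is strict unless $E_F=\mathbb R^I$. It now suffices to show that the convex sets $R(u,F)$ have disjoint interiors.

Suppose that $(a,b)$ is interior to both $R(u,F)$ and $R(u',F')$. Then $a=z_I=z'_I$ and $b=\theta_J=\theta'_J$, where $z,z',\theta,\theta'$ lie in the relative interiors of the corresponding cones.

The cone $\pi_I(\operatorname{cone}(F-u))$ lies in the orthant that points from $u_I$ into $[0,1]^I$. Thus $a_i>0$ when $u_i=0$, and $a_i<0$ when $u_i=1$. The same holds for $u'$, so $u_I=u'_I$.

For small $\epsilon>0$, the points $x=u+\epsilon z$ and $x'=u'+\epsilon z'$ lie in the relative interiors of $F$ and $F'$, and they satisfy $x_I=x'_I$. Over $P$, the point $x$ maximizes $\langle\theta,\cdot\rangle$ and $x'$ maximizes $\langle\theta',\cdot\rangle$. Therefore

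$$0\le\langle\theta,x-x'\rangle=\langle b,x_J-x'_J\rangle=\langle\theta',x-x'\rangle\le0.$$

So $x'$ also maximizes $\langle\theta,\cdot\rangle$. Since $\theta$ is in the relative interior of $\mathcal N_F$, this means that $x'\in F$. As $\pi_I$ is injective on $F$, we obtain $x=x'$, then $F=F'$, and then $u=u'$. ∎

We turn to the theorem. The case $|\mathcal S|=1$ is trivial, so assume that $|\mathcal S|\ge2$.

Define $\Lambda:\mathbb R^n\to\mathbb R^{2n}$ by $\Lambda z=\big(z,(\Sigma-\mathrm{Id})^{1/2}z\big)$. Then $\Lambda^\top\Lambda=\Sigma$, so $\|\Lambda z\|^2\le\kappa\|z\|^2$. We may take $\mathbf X=\Lambda^\top G$, where $G$ is a $2n\times d$ standard Gaussian matrix. Let

$$P=\Lambda\operatorname{conv}\mathcal S,\qquad\mathcal C_y=\operatorname{cone}(P-\Lambda y).$$

The vertices of $P$ are exactly the points $\Lambda y$ with $y\in\mathcal S$, and their first $n$ coordinates are binary. Each $\mathcal C_y$ is pointed and nonzero.

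By Gordan's theorem of the alternative, $y$ is attainable if and only if $\ker G^\top\cap\mathcal C_y=\{0\}$. Facts 1 and 2 then give

$$\mathbb P\{y\text{ is attainable}\}=2\big(v_{d-1}(\mathcal C_y)+v_{d-3}(\mathcal C_y)+\cdots\big). \tag{8}$$

(When $d\ge2n$, both sides equal one.) Setting $A_k\triangleq\sum_{y\in\mathcal S}v_k(\mathcal C_y)$, we have $\mathbb E\,N=2(A_{d-1}+A_{d-3}+\cdots)$. We claim that

$$A_k\le\kappa^k\binom nk. \tag{9}$$

The normal cones of the vertices tile the space, so $A_0=1$. Also, $A_k=0$ for $k>n$. For $1\le k\le n$, let $F$ be a $k$-face. Take a matrix whose columns form an orthonormal basis of $E_F$, and let $B$ consist of its first $n$ rows. Since $E_F$ lies in the range of $\Lambda$, we have $B^\top B\succeq\kappa^{-1}\mathrm{Id}$. The Cauchy–Binet formula gives

$$\sum_{I\subseteq[n],\,|I|=k}c_I(F)^2=\det(B^\top B)\ge\kappa^{-k}.$$

Combining this with Equation 2 and Lemma 1,

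$$A_k=\sum_{F,u}\alpha(u,F)\gamma(F)\le\kappa^k\sum_{I\subseteq[n],\,|I|=k}\ \sum_{F,u}c_I(F)^2\alpha(u,F)\gamma(F)\le\kappa^k\binom nk. \tag{10}$$

This proves Equation 9. By Pascal's rule, $2\big(\binom n{d-1}+\binom n{d-3}+\cdots\big)=C(n,d)$, and Equation 3 follows.

It remains to settle equality when $\kappa=1$ and $d\ge2$. Here we identify $P$ with $\operatorname{conv}\mathcal S$. The cube attains the bound by Cover's formula. If $d>n$, then $C(n,d)=2^n$, so only the cube can attain it.

Otherwise, equality forces equality in Equation 10 for $k=d-1\in[1,n-1]$, and hence in Lemma 1 for every $I$. So every $k$-face is parallel to some $\mathbb R^I$, and every $I$ occurs. In particular, $\dim P=n$.

Any edge lies in a $(k+1)$-face, and its affine hull is an intersection of affine hulls of facets of that face. Thus every edge is parallel to a coordinate axis. Each vertex has at least $n$ edges, and at most one along each axis. Hence $\mathcal S$ is closed under flipping any coordinate, and $\mathcal S=\{0,1\}^n$. ∎

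## B Proof of Theorem 2

We use the entropy formula of Guo et al. [11]. If $U$ is a finitely supported random vector and $g$ is an independent standard Gaussian vector, then

$$H(U)=\frac12\int_0^\infty\mathbb E\,\big\|U-\mathbb E[U\mid\sqrt s\,U+g]\big\|^2\,ds.$$

Again we may assume that $|\mathcal S|\ge2$, and we keep the notation of Appendix A. For $d\ge0$, Facts 1 and 2 give $\mathbb P\{D_y>d\}=2(v_{d+1}+v_{d+3}+\cdots)$. Summing over $d$, and using Fact 1 again,

$$\mathbb E[D_y]=\sum_k2\lceil k/2\rceil\,v_k(\mathcal C_y)=\operatorname{sd}(\mathcal C_y)+\tfrac12. \tag{11}$$

We first bound $\operatorname{sd}(\mathcal C_y)$ from below by the area under an error curve. Fix $y\in\mathcal S$ and $g\in\mathbb R^n$. For $t\ge0$, let

$$\Phi(t)\triangleq\max_{y'\in\mathcal S}\ \big(\langle g,y'-y\rangle-t\,\mathrm{dist}_{\mathrm H}(y',y)\big).$$

Let $\hat y_t$ be the lexicographically first maximizer, and let $e_y(t)\triangleq\mathrm{dist}_{\mathrm H}(\hat y_t,y)$. The function $\Phi$ is piecewise linear, with $\Phi'=-e_y$ almost everywhere, and both functions vanish for large $t$. Integration by parts gives

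$$a\triangleq\int_0^\infty t\,e_y(t)\,dt=\int_0^\infty\Phi(t)\,dt.$$

Consider the vector $z\triangleq\int_0^\infty(\hat y_t-y)\,dt$, which lies in $\operatorname{cone}(\mathcal S-y)$. It satisfies

$$\langle g,z\rangle=\int_0^\infty\big(\Phi(t)+t\,e_y(t)\big)\,dt=2a.$$

Because the labelings are binary, $\langle\hat y_t-y,\hat y_{t'}-y\rangle$ counts the coordinates where both $\hat y_t$ and $\hat y_{t'}$ differ from $y$. It is therefore at most $e_y(\max\{t,t'\})$. Integrating over $t$ and $t'$ gives $\|z\|^2\le2a$.

Now let $(g,g')$ be standard Gaussian in $\mathbb R^{2n}$, and use $\Lambda z/\kappa\in\mathcal C_y$ as a candidate in Fact 3. The vector $z$ is independent of $g'$, so the term involving $g'$ has mean zero. Thus

$$\operatorname{sd}(\mathcal C_y)\ge\frac1\kappa\,\mathbb E\big[2\langle g,z\rangle-\|z\|^2\big]\ge\frac{2\,\mathbb E[a]}{\kappa}=\frac1\kappa\int_0^\infty\mathbb E\,e_y(\sqrt s)\,ds. \tag{12}$$

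Next, replace $y$ by the random labeling $Y$, independent of $g$, and put $U=2Y-\mathbf 1$. Since $\mathrm{dist}_{\mathrm H}(y',Y)=\sum_iY_i-\langle U,y'\rangle$, the labeling $\hat y_t$ maximizes $\langle tU+g,y'\rangle$ over $\mathcal S$. Hence $2\hat y_{\sqrt s}-\mathbf 1$ is an estimator of $U$ computed from $\sqrt s\,U+g$, and its squared error is $4e_Y(\sqrt s)$.

The conditional mean has the smallest mean squared error of any estimator. The entropy formula and Equation 12 therefore yield

$$H(Y)\le2\int_0^\infty\mathbb E\,e_Y(\sqrt s)\,ds\le2\kappa\,\mathbb E[\operatorname{sd}(\mathcal C_Y)]. \tag{13}$$

Together with Equation 11, this proves Equation 4.

For Equation 5, suppose that $y$ is attainable with probability at least $1/2$. Let $V$ be the variable of Section 2.2 for the cone $\mathcal C_y$, and write $\mu=\operatorname{sd}(\mathcal C_y)$. Equation 8, applied with $d$ and with $d+1$, gives

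$$\mathbb P\{V\le d\}=\tfrac12\big(\mathbb P\{D_y\le d\}+\mathbb P\{D_y\le d+1\}\big)\ge\tfrac12.$$

By Fact 3, the squared norm of the projection onto $\mathcal C_y$ has variance $2\mu+\operatorname{Var}V$. Its gradient is twice the projection, so the Gaussian Poincaré inequality bounds this variance by $4\mu$. Hence $\operatorname{Var}V\le2\mu$.

Cantelli's inequality now gives $\mu-d\le\sqrt{2\mu}$, which implies $\mu\le d+1+\sqrt{2d+1}$. If any such labelings exist, applying Equation 13 with $Y$ uniform on them proves Equation 5. ∎

## C Proof of Proposition 1

We start from the familiar projection of a $0/1$ polytope onto a parabola (see [12]), and make it insensitive to random signs.

Encode an integer $s=\sum_{j=0}^{m-1}2^jb_j$, with bits $b_j$, using $m+m^2$ *base parts*:

- Part $j$ has indicator $b_j$ and vector $(2^j,0)$.
- Part $(j,l)$ has indicator $1-b_jb_l$ and vector $(0,2^{j+l})$.

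The selected vectors sum to $\big(s,(2^m-1)^2-s^2\big)$. For $t\in\{0,\dots,2^m-1\}$, let $w_t=(2t+\frac12,1)$. Under $w_t$, every base vector has positive score, and the score of $s$ is a constant minus $(s-t-\frac14)^2$. So $s=t$ wins by at least $1/2$.

Replace each base part by $r=\lceil\log_2(m+m^2)\rceil+2$ copies, so that $n=r(m+m^2)$. Let $\mathcal S$ contain the labelings that, for some $s$, select exactly one copy of each base part with indicator $1$, and nothing else. The feature of each copy is its base vector times a uniform random sign, plus $\mathcal N(0,\sigma^2\mathrm{Id})$ noise, with all signs and noises independent. These features are independent, symmetric and absolutely continuous.

With probability at least $1-(m+m^2)2^{-r}\ge3/4$, every base part has a copy with positive sign. In that case, before the noise is added, the best labeling that encodes $s$ has exactly the base score of $s$ under every $w_t$.

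For small enough $\sigma$, with probability at least $3/4$, the noise changes the score of every labeling under every $w_t$ by less than $1/4$. When both events occur, the maximizer under $w_t$ is almost surely unique and encodes $t$. Thus $\mathbb E\,N\ge2^{m-1}$, while $n=\mathrm O(m^2\ln m)$. ∎
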